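\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\title{Every finite poset is the poset of stable supports\\ of a competitive threshold-linear network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\supp}{\mathrm{supp}}

\begin{document}
\maketitle

\begin{abstract}
The supports of the stable fixed points of a threshold-linear network (TLN) form a poset under inclusion. Geneson (2025) showed that in competitive TLNs this poset can contain arbitrarily long chains, and asked about its structure. We prove that every poset with $m\ge1$ elements is isomorphic to the entire poset of stable supports of a competitive TLN on at most $2m-1$ neurons. For every $m$, some poset needs this many. We also characterize the chains of sets that occur, which shows that the longest chain of stable supports on $n$ neurons has exactly $\lceil n/2\rceil$ members, and we find the minimum number of neurons for every finite distributive lattice. Finally, we realize every $m$-element poset in a combinatorial TLN (CTLN) with any prescribed legal parameters, using $O(m)$ neurons with a constant that depends on the parameters. In particular, stable non-minimal fixed points occur in CTLNs throughout the legal range.
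\end{abstract}

\section{Introduction}
A threshold-linear network (TLN) is a recurrent network in which every neuron relaxes toward the positive part of an affine function of the current activities. The supports of its stable fixed points, which we call \emph{stable supports}, model the patterns that the network stores. When the weight matrix is symmetric with zero diagonal, Curto and Morrison \cite{cm} proved that the stable supports form an antichain. Curto, Geneson, and Morrison \cite{cgm0} conjectured more generally that a stable support never properly contains the support of another fixed point.

Geneson \cite{g1} refuted this conjecture with a competitive TLN on three neurons. He also obtained nested stable supports of any sizes $i,j\ge1$ with $i<j-1$, and a chain of $k\ge2$ stable supports on $3(k-1)$ neurons. He proposed studying the poset of all stable supports, and left open whether the conjecture holds for combinatorial TLNs (CTLNs). Nested stable states had been found earlier for Lotka--Volterra systems by Hong and Pego \cite{hp}, and were studied in networks with excitation by Tournoy and Doiron \cite{td}.

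Minimality for CTLNs would have followed from the target-free clique conjecture of \cite{div}. Geneson \cite{g2} has since disproved that conjecture, and Liu \cite{liu1,liu2} found counterexamples for arbitrarily large values of the parameter ratio $\delta(1-\varepsilon)/\varepsilon$, with $\varepsilon$ small. These theorems produce a stable support that is not a clique. To our knowledge, no CTLN with nested stable supports has been published.

We determine which posets occur in both models: every finite nonempty poset does. Our networks have no stable fixed points besides the prescribed ones. For competitive TLNs we find the exact number of neurons needed in the worst case, and for CTLNs with fixed parameters we find it up to a constant factor.

Section~\ref{sec:prelim} contains definitions and the lower bound. In Section~\ref{sec:blocks}, we turn certain triangular systems of inequalities into competitive TLNs at the cost of one extra neuron. In Section~\ref{sec:chains}, we show that a chain of nonempty subsets of $[n]$ is the family of stable supports of a competitive TLN on $[n]$ exactly when consecutive members differ by at least two neurons. This contains both the pair theorem and the chain theorem of \cite{g1}, and lowers $3(k-1)$ to the optimal $2k-1$. In Section~\ref{sec:posets}, we realize every $m$-element poset on at most $2m-1$ neurons, and we treat distributive lattices. Section~\ref{sec:perturb} shows that these realizations survive small changes of the weights. In Section~\ref{sec:CTLN}, we realize every $m$-element poset in a CTLN on $O(m)$ neurons, for any fixed legal parameters. Section~\ref{sec:conclusion} lists some open problems.

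\section{Preliminaries: Fixed Points and Stable Supports}\label{sec:prelim}
A TLN $(W,b)$ on $n\ge1$ neurons is the system
\[
\dot x=-x+[Wx+b]_+ .
\]
As in \cite{g1}, it is \emph{competitive} if $b\ge0$, $W_{ii}=0$, and $W_{ij}\le0$ for all $i,j$. It is \emph{non-degenerate} if some $b_i$ is positive and all principal submatrices of $I-W$ are invertible. We write $M_\sigma$ for a principal submatrix, $\one$ for an all-ones vector, and $J$ for an all-ones matrix. The empty matrix has determinant $1$. A matrix is \emph{positive stable} if all of its eigenvalues have positive real part.

We say that a vector $y$ \emph{solves} $(M,c)$ if
\[
y\ge0,\qquad My\ge c,\qquad (My)_i=c_i\ \text{ whenever } y_i>0 .
\]
The solution is \emph{strict} if $(My)_i>c_i$ whenever $y_i=0$. The fixed points of $(W,b)$ are the solutions of $(I-W,b)$. A fixed point with support $\sigma$ is \textbf{stable} if $I-W_\sigma$ is positive stable, and \emph{hyperbolic} if $I-W_\sigma$ has no eigenvalue on the imaginary axis. We let $\Stab(W,b)$ denote the set of stable supports, ordered by inclusion.

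We call a competitive TLN \textbf{regular} if it is non-degenerate, $b=\one$, $W_{ij}<0$ for all $i\ne j$, and every fixed point is strict and hyperbolic. In a regular TLN the vector field is affine near each fixed point, so stability in the above sense is the same as asymptotic stability.

The only obstruction that we need is known from \cite{cgm} and is also used in \cite{g1}. We include a proof that does not assume non-degeneracy.

\begin{proposition}\label{prop:lower}
If $\tau_1\subsetneq\dots\subsetneq\tau_k$ are stable supports of a competitive TLN on $n$ neurons, then $|\tau_{j+1}\setminus\tau_j|\ge2$ for all $j<k$, and $n\ge2k-1$.
\end{proposition}

\begin{proof}
Let $A=I-W$, and suppose that $x$ and $x'$ are stable fixed points with supports $\sigma$ and $\sigma\cup\{i\}$, where $i\notin\sigma$. Eliminating $x'_\sigma$ from the equations for $x'$ gives
\[
\frac{\det A_{\sigma\cup\{i\}}}{\det A_\sigma}\,x'_i=b_i-(Ax)_i\le0 .
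\]
Both determinants are positive by stability, and $x_i'>0$, which is a contradiction. If the empty set is a fixed point support, then $b=0$, the origin is the only fixed point, and $k=1$. Otherwise $|\tau_1|\ge1$, so $n\ge1+2(k-1)$.
\end{proof}

\section{From triangular systems to competitive TLNs}\label{sec:blocks}
Two competitive neurons cannot carry nested stable supports \cite{g1}, so a construction that adds only two neurons per support cannot use independent copies of a motif. We will first allow weights of both signs, and then remove the sign restrictions for the whole system at once.

Our building blocks are
\[
B_0=(1),\qquad
B_1=\begin{pmatrix}1&-1\\2&-1\end{pmatrix},\qquad
B_2=\begin{pmatrix}1&-1&-1\\2&-1&0\\2&0&-1\end{pmatrix}.
\]
We name the coordinates of $B_r$ as $u,v_1,\dots,v_r$, in this order. A principal minor that uses $j$ of the $v$-coordinates equals $(-1)^j(1-2j)$ if it also uses $u$, and $(-1)^j$ if it does not.

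A \emph{triangular system} is a pair $(M,c)$ in which $M$ is block lower triangular with diagonal blocks taken from $B_0,B_1,B_2$. All principal minors of such an $M$ are nonzero. A solution $y$ is \emph{admissible} if all leading principal minors of $M_{\supp(y)}$ are positive.

Admissible solutions can be found one block at a time. If $y'$ lists the coordinates before a given block, the \emph{input} of that block is $c'-M'y'$, where $c'$ and $M'$ are the corresponding parts of $c$ and $M$. The minors factor over the blocks. Hence $y$ is an admissible solution if and only if its part in each block is an admissible solution for that block and its input. When we append a block, we may choose its input to be any affine function of the earlier coordinates.

\begin{lemma}\label{lem:table}
The following table lists all admissible solutions for the given blocks and inputs. In each row, the list of supports is unchanged by small changes of the input.
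\[
\begin{array}{c|l|l}
\text{block}&\text{input}&\text{admissible solutions}\\ \hline
B_0&\text{off: } -1&0\\
B_0&\text{on: } 1&1\\
B_1&\text{off: } (-2,-1-4k),\ k=1,2,\dots&(0,0)\\
B_1&\text{on: } (-1,1)&(2,3)\\
B_1&\text{free: } (-2,-1)&(0,0),\ (1,3)\\
B_2&\text{free: } (-2,-1,-1)&(0,0,0),\ (1,3,0),\ (1,0,3)
\end{array}
\]
\end{lemma}

\begin{proof}
Write the input as $(f,g_1,\dots,g_r)$. By the formulas for the minors, an admissible support is $\varnothing$, $\{u\}$, or $\{u,v_e\}$. The first occurs when $f\le0$ and all $g_e\le0$. The second occurs when $f>0$ and $2f\ge g_e$ for all $e$. The third occurs when $u=g_e-f$ and $v_e=g_e-2f$ are positive and $2u\ge g_{e'}$ for $e'\ne e$. Substitution gives the table. The two sides of each of these inequalities differ at every listed input, which proves the last claim.
\end{proof}

We call a triangular system \emph{standard} if each block receives an input from the table whenever the earlier coordinates form an admissible solution for the earlier blocks.

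The next proof combines two classical ideas. The extra neuron is a homogenizing coordinate, as in Hofbauer's correspondence between Lotka--Volterra and replicator equations \cite{hof}. Separating scales so that leading minors decide stability goes back to Fisher and Fuller \cite{ff}.

\begin{theorem}\label{thm:transfer}
For every standard system $(M,c)$ with coordinates $1,\dots,n$, there is a regular competitive TLN $(W,\one)$ on the neurons $0,1,\dots,n$ such that
\[
\Stab(W,\one)=\{\{0\}\cup\supp(y): y\text{ is an admissible solution of }(M,c)\}.
\]
\end{theorem}

\begin{proof}
A solution with a given support depends continuously on $c$. By Lemma~\ref{lem:table} and induction on the blocks, a small change of $c$ therefore preserves the list of admissible supports. A non-strict solution with support $\sigma$ requires $c_i=M_{i,\sigma}M_\sigma^{-1}c_\sigma$ for some $i\notin\sigma$. After moving $c$ off these finitely many hyperplanes, we may assume that every solution is strict.

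For $0<t<1$, define a matrix $E$ indexed by $0,\dots,n$ whose row $0$ is zero and whose other entries are
\[
E_{i0}=-t^{\,i+n+1}c_i,\qquad E_{ij}=t^{\,i+j}M_{ij}\qquad(1\le i,j\le n).
\]
Set $w_j=1-E_{jj}$, $A=\one w^T+E$, and $W=I-A$. Then $A_{ii}=1$, and $A\to J$ as $t\to0$. Thus for small $t$ we have $w>0$, and $W$ has zero diagonal and negative off-diagonal entries.

\medskip\noindent\emph{Fixed points.}
A vector $x$ is a fixed point exactly when it solves $(E,\lambda\one)$, where $\lambda=1-w^Tx$. Row $0$ says that $\lambda\le0$, with equality if $x_0>0$.

Suppose that $x_0=0$, and put $y_j=t^jx_j$ for $j\ge1$. Then $y$ solves $(M,(\lambda t^{-i})_{i})$, and $y\ne0$ because the origin is not a fixed point. Let $(u,v_1,\dots,v_r)$ be the first nonzero block of $y$. The earlier blocks vanish, so its input has the form $f=\lambda t^{-i}$, $g_e=\lambda t^{-i-e}$. In particular $g_e\le f\le0$. If some $v_e>0$, then $v_e=2u-g_e$, and the first row of the block gives
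\[
f\le u-v_e=g_e-u .
\]
This forces $u=0$ and $g_e=f$, so $\lambda=0$ and $v_e=0$, a contradiction. If all $v_e$ vanish, then $0<u=f\le0$, again a contradiction.

Hence $x_0>0$ and $\lambda=0$. Now put $y_j=t^{\,j-n-1}x_j/x_0$. For $i\ge1$,
\[
(Ex)_i=t^{\,i+n+1}x_0\,(My-c)_i ,
\]
so $y$ solves $(M,c)$. Conversely, a solution $y$ determines $x$ up to a positive factor, and the condition $w^Tx=1$ fixes this factor. So the fixed point supports are exactly the sets $\{0\}\cup\supp(y)$ for solutions $y$ of $(M,c)$, and every fixed point is strict.

\medskip\noindent\emph{Principal minors.}
Give the index $0$ weight $n+1$ and each index $i\ge1$ weight $i$. Let $\|T\|$ be the total weight of a set $T$. The minor of $E$ with row set $T'$ and column set $T''$ is a constant multiple of $t^{\|T'\|+\|T''\|}$. For nonempty $T$, the formula for the determinant of a rank-one update gives
\[
\det A_T=\det E_T+\sum_{i,j\in T}\pm\, w_j\det E_{T\setminus\{i\},\,T\setminus\{j\}},
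\]
with sign $+$ when $i=j$. Let $T^-\subseteq[n]$ be $T$ without its heaviest element. The term in which $i$ and $j$ both equal that element has the smallest exponent, so
\begin{equation}\label{eq:minor}
\det A_T=(\det M_{T^-}+o(1))\,t^{2\|T^-\|}\qquad(t\to0).
\end{equation}
In particular, the network is non-degenerate for small $t$.

\medskip\noindent\emph{Stability.}
Let $\sigma=\{i_1<\dots<i_d\}\subseteq[n]$, $S=\{0\}\cup\sigma$, and $\sigma_k=\{i_1,\dots,i_k\}$. The characteristic polynomial of $A_S$ is $\sum_{j=0}^{d+1}(-1)^je_j\mu^{d+1-j}$, where $e_j$ is the sum of the principal minors of order $j$. Among the sets $T\subseteq S$ of size $k+1$, the weight $\|T^-\|$ is smallest when $T^-=\sigma_k$, and there are $d+1-k$ such sets. By \eqref{eq:minor}, $e_j=(\alpha_j+o(1))t^{a_j}$, where $\alpha_0=1$, $a_0=0$, and
\[
\alpha_{k+1}=(d+1-k)\det M_{\sigma_k}\ne0,\qquad a_{k+1}=2\|\sigma_k\|\qquad(0\le k\le d).
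\]
The differences $\Delta_j=a_j-a_{j-1}$ are $0,2i_1,\dots,2i_d$, so they increase strictly.

Fix $j\in[d+1]$ and substitute $\mu=t^{\Delta_j}\nu$. The smallest power of $t$ then occurs only in the terms with indices $j-1$ and $j$. After division by this power, the polynomial converges coefficientwise to $\pm\nu^{d+1-j}(\alpha_{j-1}\nu-\alpha_j)$. By Rouch\'e's theorem, $A_S$ has an eigenvalue
\[
\mu_j=\left(\frac{\alpha_j}{\alpha_{j-1}}+o(1)\right)t^{\Delta_j}.
\]
These $d+1$ numbers have different orders of magnitude, so they are all of the eigenvalues. For small $t$, none is on the imaginary axis, and all have positive real part if and only if every $\det M_{\sigma_k}$ is positive. There are finitely many $\sigma$, so one value of $t$ works for all of them.
\end{proof}

\section{Prescribed chains of nested stable fixed points}\label{sec:chains}
We now show that Proposition~\ref{prop:lower} is the only restriction on chains. The idea is to create stable states one at a time while keeping them affinely independent, so that each new block can be controlled separately in each state.

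Let $P$ be a finite nonempty set. A standard system \emph{represents} a partition of $P$ if its admissible solutions are affinely independent and are labeled bijectively by the classes. For example, the system with no coordinates represents the partition with one class. A set $U\subseteq P$ \emph{splits} a class if it contains some but not all of its elements.

\begin{lemma}\label{lem:split}
Suppose that a standard system represents a partition of $P$, and that $U\subseteq P$ splits at most one class. Then we can append one block so that the new system represents the partition refined by $U$, with the following properties.
\begin{enumerate}
\item The block has two coordinates if $U$ splits a class, and one coordinate otherwise.
\item On the old coordinates, the solution of each new class equals that of the old class containing it.
\item The new coordinates are all positive for classes inside $U$, and all zero for the other classes.
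\end{enumerate}
\end{lemma}

\begin{proof}
Use $B_1$ if $U$ splits a class, and $B_0$ otherwise. An affine function can take arbitrary values on affinely independent points. We may therefore give the block an on input for each class inside $U$, an off input for each class disjoint from $U$, and the free input for the split class. The new system is standard, and Lemma~\ref{lem:table} gives the three properties.

Consider an affine dependence among the new admissible solutions. Projecting to the old coordinates shows that the coefficients of the unsplit classes vanish, and that the coefficients of the two parts of a split class sum to zero. These two parts have different new coordinates, so their coefficients vanish too.
\end{proof}

\begin{theorem}\label{thm:chain}
Let $\varnothing\ne\tau_1\subsetneq\dots\subsetneq\tau_k\subseteq[n]$. The following are equivalent.
\begin{enumerate}
\item Some competitive TLN has all of $\tau_1,\dots,\tau_k$ as stable supports.
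\item $|\tau_{j+1}\setminus\tau_j|\ge2$ for all $j<k$.
\item Some regular competitive TLN on $[n]$ has $\Stab(W,\one)=\{\tau_1,\dots,\tau_k\}$.
\end{enumerate}
Consequently, the maximum number of members of a chain of stable supports in a competitive TLN on $n$ neurons is $\lceil n/2\rceil$.
\end{theorem}

\begin{proof}
Clearly (3) implies (1), and (1) implies (2) by Proposition~\ref{prop:lower}. Assume (2), and let $P=[k]$. Reserve one element of $\tau_1$ to serve as neuron $0$. Starting from the system with no coordinates, apply Lemma~\ref{lem:split} with $U=\{j+1,\dots,k\}$ for $j=1,\dots,k-1$. Step $j$ splits only the class $\{j,\dots,k\}$, and we identify its two coordinates with two elements of $\tau_{j+1}\setminus\tau_j$.

All classes are now singletons. For each unused $i\in[n]$, apply the lemma with $U=\{j:i\in\tau_j\}$, and identify the single new coordinate with $i$. Theorem~\ref{thm:transfer} gives (3). For the last claim, take $\tau_j=[2j-1]$ for $j\le\lceil n/2\rceil$, and use Proposition~\ref{prop:lower} for the upper bound.
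\end{proof}

\section{Arbitrary posets of stable fixed points}\label{sec:posets}
A chain with $m$ elements needs $2m-1$ neurons. In this section we show that no poset of the same size needs more.

\begin{theorem}\label{thm:poset}
For every poset $P$ with $m\ge1$ elements, there is a regular competitive TLN on at most $2m-1$ neurons with $\Stab(W,\one)\cong P$. If $P$ is a chain, then no competitive TLN on fewer neurons realizes $P$.
\end{theorem}

\begin{proof}
The second claim is Proposition~\ref{prop:lower}. For the first, we build a system that represents the partition of $P$ into singletons and apply Theorem~\ref{thm:transfer}. The stable supports are then sets $S(q)$ indexed by $q\in P$. For a neuron $i$, let $U(i)=\{q:i\in S(q)\}$, so that $U(0)=P$. The map $q\mapsto S(q)$ is an isomorphism provided that
\begin{itemize}
\item[(a)] each $U(i)$ is closed upward in $P$, and
\item[(b)] whenever $q\not\preceq q'$, some $U(i)$ contains $q$ but not $q'$.
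\end{itemize}

Suppose first that $P$ has a greatest element. List $P$ in a linear extension $p_1,\dots,p_m$. For $j=1,\dots,m-1$, apply Lemma~\ref{lem:split} with
\[
U_j=\{q:q\not\preceq p_j\}.
\]
Before step $j$ the only non-singleton class is $\{p_j,\dots,p_m\}$, and $U_j$ separates $p_j$ from the rest of it. Each $U_j$ is closed upward. If $q\not\preceq q'$, then $q'=p_j$ for some $j<m$, and $U_j$ gives (b). The network has $1+2(m-1)$ neurons.

Otherwise $P$ has at least two maximal elements. If $m=2$, take two neurons with $W_{12}=W_{21}=-2$. This network is regular, and its stable supports are $\{1\}$ and $\{2\}$.

If $m\ge3$, choose the linear extension so that $p_{m-1}$ and $p_m$ are maximal. Start with the block $B_2$ and its free input. Its solutions $(0,0,0)$, $(1,3,0)$, $(1,0,3)$ are affinely independent, and we label them by the classes $\{p_1,\dots,p_{m-2}\}$, $\{p_{m-1}\}$, $\{p_m\}$. The sets $U(i)$ of these three coordinates will be $\{p_{m-1},p_m\}$, $\{p_{m-1}\}$, and $\{p_m\}$, which are closed upward. For $j=m-2,m-3,\dots,1$, apply Lemma~\ref{lem:split} with
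\[
U_j=\{q:q\succeq p_j\}.
\]
For $j\ge2$, this set splits only the class $\{p_1,\dots,p_j\}$, from which it separates $p_j$. For $j=1$, it splits no class. Condition (a) holds, and (b) holds because every set $\{q:q\succeq p\}$ occurs as some $U(i)$. The number of neurons is $1+3+2(m-3)+1=2m-1$.
\end{proof}

Many posets need far fewer neurons. For distributive lattices, the bound from Proposition~\ref{prop:lower} is attained regardless of the number of elements.

\begin{theorem}\label{thm:lattice}
Let $P$ be a finite distributive lattice whose longest chain has $k$ elements. The minimum number of neurons in a competitive TLN with $\Stab(W,b)\cong P$ is $2k-1$, and a regular TLN attains it.
\end{theorem}

\begin{proof}
By Birkhoff's theorem \cite[Theorem 3.4.1]{stanley}, $P$ is isomorphic to the lattice of downward closed subsets of a finite poset $X$. The longest chain of this lattice has $|X|+1$ elements, so $|X|=k-1$. Take one block $B_1$ with coordinates $(u_q,v_q)$ for each $q\in X$, ordered by a linear extension, and give it the input
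\[
\Big(-2,\ -1-4\sum_{p\prec q}(1-u_p)\Big).
\]
By induction and Lemma~\ref{lem:table}, each block of an admissible solution is $(0,0)$ or $(1,3)$. Block $q$ has the free input if $u_p=1$ for all $p\prec q$, and an off input otherwise. So the system is standard, and the sets of nonzero blocks of its admissible solutions are exactly the downward closed subsets of $X$. Now apply Theorem~\ref{thm:transfer} and Proposition~\ref{prop:lower}.
\end{proof}

For example, the Kronecker product in \cite{g1} uses $3d$ neurons to obtain a Boolean lattice of $2^d$ stable supports. The minimum is $2d+1$.

\section{Robustness of the poset of stable supports}\label{sec:perturb}
It was shown in \cite{g1} that a strict stable fixed point persists under small changes of the weights. To preserve the entire poset, we must also check that no new stable support appears.

\begin{proposition}\label{prop:open}
If $(W,\one)$ is regular, then $\Stab(W',\one)=\Stab(W,\one)$ for all $W'$ sufficiently close to $W$.
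\end{proposition}

\begin{proof}
Fix $\sigma$. Let $x$ vanish outside $\sigma$ and satisfy $(I-W_\sigma)x_\sigma=\one$. Consider the numbers $x_i$ for $i\in\sigma$ and $((I-W)x)_i-1$ for $i\notin\sigma$. By non-degeneracy, they vary continuously with $W$. If none is negative, then $x$ is a fixed point, and its strictness implies that all are positive. Thus either all are positive and $\sigma$ is a fixed point support, or one is negative and $\sigma$ is not. Both cases persist near $W$. In the first case, hyperbolicity ensures that stability or instability persists as well.
\end{proof}

\begin{corollary}
Each realization in Theorems~\ref{thm:chain}, \ref{thm:poset}, and~\ref{thm:lattice} holds on a nonempty open subset of the zero-diagonal matrices with negative off-diagonal entries.
\end{corollary}

\section{Combinatorial TLNs}\label{sec:CTLN}
The networks above use weights on many scales, while a CTLN has only two off-diagonal weights. Given a loopless directed graph $G$, the CTLN has $b=\theta\one$ with $\theta>0$, $W_{ii}=0$, and
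\[
W_{ij}=\begin{cases}-1+\varepsilon&\text{if }j\to i,\\ -1-\delta&\text{if }j\not\to i\end{cases}\qquad(i\ne j).
\]
The parameters are \emph{legal} if $\delta>0$ and $0<\varepsilon<\delta/(\delta+1)$. Let $N_{ij}=1$ if $i\ne j$ and $j\not\to i$, and $N_{ij}=0$ otherwise. As in \cite{g2}, we write
\[
I-W=\varepsilon(I+\beta N+\kappa J),\qquad \beta=1+\frac{\delta}{\varepsilon},\qquad \kappa=\frac{1-\varepsilon}{\varepsilon}.
\]
Legal parameters have $\beta>2$ and $\kappa>0$. We will repeatedly use the fact that the eigenvalues of a matrix are those on an invariant subspace together with those on the quotient.

\paragraph{Reduction to integer matrices.}
The next two lemmas are variants of \cite[Lemma 2.1]{g2} and \cite[Lemma 2.2]{liu1}.

\begin{lemma}\label{lem:uniform}
Let $M$ be a nonnegative matrix with positive diagonal, and let $a\ge0$. The solutions of $(M+aJ,\one)$ are the vectors $x=hy$, where $y$ solves $(M,\one)$ and $h=1/(1+a\one^Ty)=1-a\one^Tx$. Moreover, $x$ is strict if and only if $y$ is.
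\end{lemma}

\begin{proof}
The vector $x$ solves $(M+aJ,\one)$ if and only if it solves $(M,h\one)$ with $h=1-a\one^Tx$, and the same holds for strict solutions. Such an $x$ is nonzero, and any row in its support shows that $h>0$. The claim follows by scaling.
\end{proof}

\begin{lemma}\label{lem:twins}
Let $Q$ be an $n\times n$ matrix with zero diagonal and entries in $\{0,1,\dots,L\}$, where $L\ge1$. There is a graph on $[n]\times[L]$ with the following property for all legal parameters. The fixed points of its CTLN correspond to the solutions of $(I+\beta Q,\one)$, preserving strictness. A solution with support $S$ gives the support $S\times[L]$, which is stable if and only if $I+\beta Q_S+\kappa LJ$ is positive stable.
\end{lemma}

\begin{proof}
Define the graph by setting $N_{(i,a),(j,a')}=1$ exactly when $a'\le Q_{ij}$. By Lemma~\ref{lem:uniform}, the fixed points are positive multiples of the solutions of $(I+\beta N,\one)$, that is, of $y=[\one-\beta Ny]_+$. The rows of $N$ are identical within each set $\{i\}\times[L]$, so $y$ is constant on these sets. On the subspace of vectors with this property, $N$ acts as $Q$ and $J$ acts as $LJ$. This gives the correspondence. For the support $S\times[L]$, the range of $\beta N_{S\times[L]}+\kappa J$ lies in the same kind of subspace, so the remaining eigenvalues of $I+\beta N_{S\times[L]}+\kappa J$ equal $1$.
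\end{proof}

\paragraph{A substitute for self-inhibition.}
We next construct a matrix with zero diagonal that behaves like one neuron with strong self-inhibition. Polynomials of the form $F+F'/\deg F$, and the real-part identity that locates their roots, were used for CTLNs by Liu \cite{liu1,liu2}. We also need constant row sums. We obtain them from a tree, as in Kraft's construction of prefix codes. The general problem of realizing spectra by nonnegative integer matrices is solved by power series methods in \cite{kor}, but we do not need that theorem.

\begin{lemma}\label{lem:tree}
For every integer $s\ge1$, there are an integer $\rho\ge6$ and a nonnegative integer matrix $H$ with zero diagonal such that $H\one=\rho\one$ and every eigenvalue of $H$ has real part greater than $-1/s$.
\end{lemma}

\begin{proof}
Let $D=2s$ and
\[
F(\lambda)=\prod_{j=1}^s(\lambda^2+D^2j^2),\qquad \Phi=F+\frac{F'}{D}=\sum_{k=0}^Dc_k\lambda^{D-k}.
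\]
All non-leading coefficients of $F$ are divisible by $D$. Hence every $c_k$ is a positive integer, and $c_0=c_1=1$. Suppose that $-a+ib$ is a root of $\Phi$ with $a>0$. Taking real parts in $F'/F=-D$ gives
\[
D=\sum_{\omega\in\{\pm D,\dots,\pm sD\}}\frac{a}{a^2+(b-\omega)^2}.
\]
A value of $\omega$ closest to $b$ contributes at most $1/a$. Every other value has $|b-\omega|\ge1$ and contributes at most $1/2$. Thus $1/a\ge(D+1)/2>s$. So all roots of $\Phi$ have real part greater than $-1/s$.

Let $\varphi(t)=\sum_kc_kt^k$, and write $\varphi^\rho=\sum_{k=0}^dq_kt^k$ with $d=D\rho$. The $q_k$ are positive integers, with $q_0=1$ and $q_1=\rho$. We claim that for large $\rho$,
\begin{equation}\label{eq:kraft}
q_k\le\rho\,q_{k-1}\qquad(1\le k\le d).
\end{equation}
Let $\Lambda=\max_{1\le k\le D}kc_k/c_{k-1}$, so that $\varphi'\le\Lambda\varphi$ coefficientwise. Then $(\varphi^\rho)'\le\rho\Lambda\varphi^\rho$ coefficientwise, which says that $kq_k\le\rho\Lambda q_{k-1}$. This proves \eqref{eq:kraft} for $k\ge\Lambda$. For each of the finitely many $k$ with $2\le k<\Lambda$, we have $q_k=\rho^k/k!+O(\rho^{k-1})$, so $q_k/(\rho q_{k-1})\to1/k$. The case $k=1$ is an equality. Fix $\rho\ge6$ satisfying \eqref{eq:kraft}.

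By \eqref{eq:kraft}, there is a tree with root $o$ and $q_k$ vertices at depth $k$ in which every vertex has at most $\rho$ children. Set $H_{uv}=1$ if $v$ is a child of $u$, let $H_{uo}$ be $\rho$ minus the number of children of $u$, and let all other entries be zero. Then $H\one=\rho\one$. The diagonal vanishes because the root has $\rho$ children.

Suppose that $Hx=\lambda x$ with $x\ne0$ and $\lambda\ne0$. If $x_o=0$, then $x=0$ by induction from the deepest level. So we may take $x_o=1$. Let $q_k+Y_k$ be the sum of the coordinates of $x$ at depth $k$, and put $q_{d+1}=Y_{d+1}=0$. Note that $Y_0=0$. Adding the eigenvalue equations at depth $k$ gives
\[
\lambda Y_k-Y_{k+1}=(\rho-\lambda)q_k\qquad(0\le k\le d).
\]
Multiply by $\lambda^{d-k}$ and sum over $k$. The left side telescopes to $0$, and the right side becomes $(\rho-\lambda)\Phi(\lambda)^\rho$. Hence every eigenvalue of $H$ is $0$, $\rho$, or a root of $\Phi$.
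\end{proof}

\paragraph{Encoding linear inequalities.}
We use three copies of $H$ to make a switch with two nested states. We then attach directed $3$-cycles that are silent in the desired states and destabilize all other fixed points. The cycle eigenvalue responsible for this also appears in the proof of \cite[Theorem 4.1]{g2}.

\begin{proposition}\label{prop:encode}
For every integer $s\ge3$ there is a constant $C'_s$ with the following property. Let $\Omega\subseteq\{0,1\}^\ell$ be defined by $e$ inequalities $\sum_{v=1}^\ell a_v\xi_v\ge a_0$ with all $a_v\in\{-1,0,1\}$ for $0\le v\le\ell$, and order $\Omega$ coordinatewise. Then there is a graph on at most $C'_s(\ell+e+1)$ vertices whose CTLN has $\Stab(W,\theta\one)\cong\Omega$ for all legal parameters with $\beta\le s$. Its stable fixed points are strict.
\end{proposition}

\begin{proof}
Take $H$ and $\rho$ from Lemma~\ref{lem:tree}, with index set $V$ and root $o$. Then $I+\beta H$ is positive stable. Let
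\[
K=\begin{pmatrix}5&7&2\\6&5&3\\9&0&5\end{pmatrix}.
\]
This matrix has row sums $14$, trace $15$, and determinant $14$. Its eigenvalues are therefore $14$ and $(1\pm i\sqrt3)/2$.

We introduce an extra variable $\xi_0$, and three \emph{modules} $(v,1),(v,2),(v,3)$ for each $v\in\{0,\dots,\ell\}$. Let $R^0$ be the block diagonal matrix on the modules with one block $K$ for each $v$. Put $\gamma=\rho-5\ge1$ and $R=R^0+\gamma J$, so that $R_{\mu\mu}=\rho$ for each module $\mu$.

We now define a matrix $Q$ for Lemma~\ref{lem:twins}. Its \emph{core} indices are the pairs $(\mu,u)$, where $\mu$ is a module and $u\in V$. We set
\[
Q_{(\mu,u),(\mu,u')}=H_{uu'},\qquad Q_{(\mu,u),(\nu,o)}=R_{\mu\nu}\quad(\nu\ne\mu),
\]
and all other core entries are zero. A \emph{test} is given by a nonnegative integer vector $r$ on the core. It adds three indices, each with row $r^T$ in the core columns. On these three indices $Q$ is the permutation matrix of a $3$-cycle, and all other entries in their rows and columns are zero. For an integer vector $k$ on the modules with entries in $[-1,16]$, the \emph{$k$-test} has $r_{(\mu,o)}=\gamma+k_\mu$ for all $\mu$ and zeros elsewhere. We add the following tests.
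\begin{itemize}
\item[(T1)] For each core index $(\mu,u)$, the test with $r_{(\mu,u)}=\rho+1$, with $r_{(\nu,o)}=R_{\mu\nu}$ for $\nu\ne\mu$, and with zeros elsewhere.
\item[(T2)] For each $v$, the two $k$-tests in which $k$ is $(15,0,0)$ or $(6,0,15)$ on the modules of $v$ and zero elsewhere.
\item[(T3)] The $k$-test with $k_{(0,3)}=15$, and for each inequality the $k$-test with $k_{(0,3)}=15-a_0$ and $k_{(v,3)}=a_v$ for $v\ge1$. All other entries of $k$ are zero.
\end{itemize}
The matrix $Q$ has zero diagonal and entries at most $L=\rho+11$. Since $\rho$ and $|V|$ depend only on $s$, the graph from Lemma~\ref{lem:twins} has the claimed size.

\medskip\noindent\emph{Failing a test causes instability.}
The tests do not affect the core equations. Let $y$ solve these equations, and for a given test put $\eta=1-\beta r^Ty$. The three test coordinates satisfy $y_j=[\eta-\beta y_{j-1}]_+$, with $j$ taken modulo $3$. If $\eta\le0$, they vanish, and we say that $y$ \emph{passes} the test (\emph{strictly} if $\eta<0$).

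If $\eta>0$, each test coordinate is a fixed point of the third iterate of $x\mapsto[\eta-\beta x]_+$. This iterate is nonincreasing, so its only fixed point is $\eta/(1+\beta)>0$. Thus the support $S$ contains the three test indices. Let $\omega$ be a primitive cube root of unity. The vector equal to $(1,\omega,\omega^2)$ on these indices and zero elsewhere is annihilated by $J$, and it is an eigenvector of $Q_S$ with eigenvalue $\omega^{-1}$. So $I+\beta Q_S+\kappa LJ$ has an eigenvalue with real part $1-\beta/2<0$. It remains to find the core solutions that pass every test, and to prove that they are stable.

\medskip\noindent\emph{The tests (T1).}
Put $\eta_\mu=1-\beta\sum_{\nu\ne\mu}R_{\mu\nu}y_{(\nu,o)}$. The part of $y$ in module $\mu$ solves $(I+\beta H,\eta_\mu\one)$, and the test for $(\mu,u)$ requires $\beta(\rho+1)y_{(\mu,u)}\ge\eta_\mu$. If $\eta_\mu\le0$, the module vanishes and its tests are passed. If $\eta_\mu>0$, the tests force all coordinates of the module to be positive. Since $I+\beta H$ is invertible, they then all equal $\eta_\mu/(1+\beta\rho)$, and this value passes strictly because $\beta>1$.

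So the core solutions passing (T1) are the vectors that have a constant value $z_\mu$ on each module, with $(1+\beta\rho)z_\mu=[\eta_\mu]_+$. Equivalently, $z$ solves $(I+\beta R,\one)$. By Lemma~\ref{lem:uniform}, these vectors are $z=hz'$, where $z'$ solves $(I+\beta R^0,\one)$ and $h=1-\beta\gamma\one^Tz>0$. A $k$-test has $\eta=h(1-\beta k^Tz')$, so it is passed exactly when $\beta k^Tz'\ge1$.

\medskip\noindent\emph{The tests (T2).}
The system $(I+\beta R^0,\one)$ splits into independent copies of $(I+\beta K,\one)$. Let $(z'_1,z'_2,z'_3)$ be the part of $z'$ belonging to one variable. The first test forces $z'_1>0$. The support $\{1,2\}$ would give $6\beta z'_1+(1+5\beta)z'_2=1$, so $6\beta z'_1<1$ and the second test would fail. The support $\{1,3\}$ would give
\[
(1+5\beta)z'_1+2\beta z'_3=1=9\beta z'_1+(1+5\beta)z'_3,
\]
which is impossible because both coefficients on the right are larger. This leaves
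\[
\frac{(1,0,0)}{1+5\beta}\qquad\text{and}\qquad\frac{(1,1,1)}{1+14\beta}.
\]
Since $\beta>1$, both are strict solutions and pass both tests strictly. We denote the first state by $\xi_v=0$ and the second by $\xi_v=1$.

\medskip\noindent\emph{The tests (T3).}
We have $z'_{(v,3)}=\xi_v/(1+14\beta)$, so such a test requires $\sum_vk_{(v,3)}\xi_v\ge14+1/\beta$. The left side is an integer. Hence the test is passed exactly when the left side is at least $15$, and then it is passed strictly. The first test forces $\xi_0=1$, and the others become the inequalities defining $\Omega$.

The solutions passing all tests thus correspond to the points $\xi\in\Omega$. The active modules are all $(v,1)$, together with $(v,2)$ and $(v,3)$ when $\xi_v=1$. So inclusion of supports agrees with the order on $\Omega$. Since $z$ is strict, the inactive modules have $\eta_\mu<0$. It follows that all tests are passed strictly and that these solutions are strict.

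\medskip\noindent\emph{Stability.}
Fix such a solution, with support $S$ and set of active modules $\Sigma$, and let $Z=I+\beta Q_S+\kappa LJ$. The vectors that are constant on each module form an invariant subspace. This subspace contains the ranges of $J$ and of the couplings between different modules. So the eigenvalues of $Z$ on the quotient are eigenvalues of $I+\beta H$, and they have positive real part. On the subspace, $Z$ acts as
\[
Z'=I+\beta R^0_\Sigma+\kappa'J,\qquad \kappa'=\beta\gamma+\kappa L|V|>0 .
\]
The diagonal blocks of $R^0_\Sigma$ are $(5)$ or $K$. Block $v$ has size $n_v\in\{1,3\}$ and constant row sum $d_v\in\{5,14\}$. Hence the vectors that are constant on each block form an invariant subspace for $Z'$. The eigenvalues on the quotient are $1+\beta(1\pm i\sqrt3)/2$. On the subspace, $Z'$ acts as $\operatorname{diag}(1+\beta d_v)+\kappa'\one(n_v)^T$. Conjugation by $\operatorname{diag}(\sqrt{n_v})$ turns this into
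\[
\operatorname{diag}(1+\beta d_v)+\kappa'(\sqrt{n_v})(\sqrt{n_v})^T,
\]
which is symmetric and positive definite. Therefore $Z$ is positive stable, and Lemma~\ref{lem:twins} completes the proof.
\end{proof}

\paragraph{Posets in CTLNs.}
It remains to describe a given poset with linearly many variables and inequalities.

\begin{theorem}\label{thm:ctln}
For every integer $s\ge3$ there is a constant $C_s$ with the following property. For every poset $P$ with $m\ge1$ elements, there is a directed graph on at most $C_sm$ vertices whose CTLN has $\Stab(W,\theta\one)\cong P$ for all $\theta>0$ and all legal $(\varepsilon,\delta)$ with $1+\delta/\varepsilon\le s$.
\end{theorem}

\begin{proof}
Take binary variables $\xi_p$ and $\zeta_p$ for $p\in P$, subject to
\[
\xi_p-\zeta_p\ge0,\qquad \sum_{q\in P}(\xi_q-\zeta_q)=1,\qquad \zeta_p=\sum_{q\succ p}(\xi_q-\zeta_q)\qquad(p\in P).
\]
These conditions amount to $3m+2$ inequalities of the form allowed in Proposition~\ref{prop:encode}. By the first two, $\xi_q-\zeta_q$ equals $1$ for a single element $q=q^*$ and $0$ for all others. The third then says that $\zeta_p=1$ exactly when $p\prec q^*$, and so $\xi_p=1$ exactly when $p\preceq q^*$. Each $q^*\in P$ gives one solution, and the coordinatewise order on these solutions is the order of $P$. Now apply Proposition~\ref{prop:encode}.
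\end{proof}

Taking $P$ to be a chain and using Proposition~\ref{prop:lower}, we obtain the following.

\begin{corollary}
For every legal $(\varepsilon,\delta)$, some CTLN has a stable non-minimal fixed point. With these parameters fixed, the longest chain of stable supports among CTLNs on at most $n$ neurons has $\Theta(n)$ members.
\end{corollary}

\begin{remark}
Unless $P$ is an antichain, no single graph works for all legal parameters. Indeed, if $n\ge3$ and $\delta(1-\varepsilon)/\varepsilon\ge n-2$, then the stable supports are the target-free cliques \cite[Theorem 4.1]{g2}, and no such clique contains another.
\end{remark}

\begin{remark}
For each graph, the CTLN is non-degenerate outside a set of parameters of measure zero, since $\det(I+\beta N_\sigma+\kappa J)$ is a polynomial in $\beta,\kappa$ with constant term $1$. Even at the exceptional parameters, Theorem~\ref{thm:ctln} describes exactly the asymptotically stable fixed points. The stable fixed points are strict, so linearization applies to them. Every other fixed point fails a test. Let $x_0,x_1,x_2$ be the activities of the first copies, in Lemma~\ref{lem:twins}, of the three indices of that test. Near the fixed point, $\psi=x_0+\omega x_1+\omega^2x_2$ satisfies $\dot\psi=-\varepsilon(1+\beta\omega)\psi$, so any nonzero value of $\psi$ grows exponentially.
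\end{remark}

\section{Conclusion}\label{sec:conclusion}
Competition places no restriction on the order type of a nonempty family of stable supports, and neither does the CTLN architecture. Competitive TLNs realize all $m$-element posets with $2m-1$ neurons and no fewer, and CTLNs with fixed legal parameters do so with $\Theta(m)$ neurons.

Several quantitative questions remain. First, Theorem~\ref{thm:lattice} gives the minimum number of neurons for distributive lattices, but we do not know this number for a general poset. Are chains the only posets that need $2m-1$ neurons?

Second, Theorem~\ref{thm:chain} characterizes the realizable chains as families of subsets of a fixed set of neurons. It would be interesting to have such a characterization for other families.

Finally, our constant $C_s$ is very large, and we have not tried to optimize it. For fixed legal parameters, can a CTLN on $n$ neurons have a chain of $(1/2-o(1))n$ stable supports?

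\end{document}
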